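# Boltzmann Exploration from One Nearest Neighbor Query: Sharp Thresholds for Hyperspherical Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when one nearest neighbor query can replace Boltzmann exploration (B-exp) over $n$ actions with random unit embeddings in $\mathbb R^d$. Bendada et al. (2025) proved that von Mises-Fisher exploration (vMF-exp) matches B-exp as $n\to\infty$, for fixed dimension and fixed inverse temperature $\beta$, after averaging over uniform embeddings. We compare policies in total variation on the realized action set. We let $n,d\to\infty$ at arbitrary relative rates and allow $\beta$ to grow. Let $\beta_c$ be the condensation threshold of B-exp. Below it, we compute the limiting error of vMF-exp, which can be tuned to zero if and only if $\beta=o(\beta_c)$. We then give a one-query sampler whose error vanishes up to and including $\beta_c$. No query distribution independent of the embeddings achieves this at a larger constant multiple of $\beta_c$. When $\log n=o(d)$, our vMF-exp guarantee extends to every embedding density bounded above and below. Finally, we make the original ratio theorem uniform over all $d\ge2$.

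## 1. Introduction

Reinforcement learning agents often explore by drawing actions from a softmax of embedding similarities. This strategy, B-exp, scores every action, which is too slow for catalogs with millions of items. Bendada et al. (2025) proposed vMF-exp as a substitute: perturb the state with von Mises-Fisher noise, then play the nearest neighbor of the result. Their main theorem (their Proposition 4.1) says that the ratio of the two methods' expected probabilities of playing a given action tends to one.

Consider their music recommendation application, where $d=128$. Their relative error bound has order $n^{-2/(d-1)}$, and this quantity is about $0.8$ at $n=10^6$. The theorem also averages over catalogs, whereas a service has one catalog. Lastly, it fixes the temperature and assumes uniform embeddings, leaving other distributions open.

We address these restrictions with the following contributions:

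- We introduce calibrated exploration (C-exp), which uses one query and approaches B-exp in total variation up to and including a critical inverse temperature $\beta_c$. We prove that this threshold is optimal among all one-query methods.
- We obtain the limiting error of vMF-exp below $\beta_c$, for every concentration parameter. This gives its optimal tuning and its range of validity.
- We prove that tuned vMF-exp adapts to an unknown, non-uniform embedding density when $\log n=o(d)$, and that this condition on $d$ is necessary.
- We extend the original ratio theorem to all dimensions at once, with error $O(1/\log n)$. We also show that its averaging cannot be removed in fixed dimension.

Section 2 states the problem and Section 3 defines the samplers. Section 4 presents the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Formulation

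**Notation.** Let $\sigma$ be the uniform probability measure on $\mathcal S^{d-1}$. Actions have i.i.d. embeddings $X_1,\dots,X_n\in\mathcal S^{d-1}$, and $V\in\mathcal S^{d-1}$ is a given state. We call $\langle V,x\rangle$ the *similarity* of $x$. For $\beta\ge0$, B-exp plays action $i$ with probability
$$P_{\rm B}^\beta(i)=\frac{e^{\beta\langle V,X_i\rangle}}{\sum_j e^{\beta\langle V,X_j\rangle}}.$$

A *one-query method* draws $q$ from a law $Q$ on the sphere and plays $\arg\max_i\langle q,X_i\rangle$. The law $Q$ may depend on $n,d,\beta,V$, but not on the realized embeddings. The resulting probability $P_Q(i)$ is the $Q$-measure of the Voronoi cell of $X_i$. vMF-exp uses $Q=\mathrm{vMF}(\kappa)$, whose density is proportional to $e^{\kappa\langle V,q\rangle}$.

**Objective.** We study
$$\mathrm{Err}(Q,\beta)=\mathbb E\,\mathrm{TV}(P_Q,P_{\rm B}^\beta)=\frac12\,\mathbb E\sum_{i=1}^n\big|P_Q(i)-P_{\rm B}^\beta(i)\big|.$$
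The expectation is outside the absolute value. A vanishing error therefore means that, for most catalogs, the two policies have nearly equal expected reward for every reward function with values in $[0,1]$.

### 2.2 Limitations of Existing Guarantees

**Query perturbation.** The theorem of Bendada et al. (2025) is the closest earlier result. It uses $\kappa=\beta$ and does not bound $\mathrm{Err}$. Sakhi et al. (2023) perturb the query with Gaussian noise to obtain a fast alternative to Plackett-Luce policies. The idea that logit choice probabilities emerge from extremes is older; see Leonardi (1982).

**Other sublinear samplers.** Truncated B-exp restricts the softmax to the top-ranked actions (Chen et al., 2019). Mussmann et al. (2017) sample exactly from any catalog, but retrieve about $\sqrt n$ actions. Bendada and Salha-Galvan (2026) correct two-level softmax sampling at cost $O(d^2\sqrt n)$. Their method is asymptotically exact for a fixed mixture with Gaussian within-cluster similarities. These results do not say what one nearest neighbor can achieve.

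**Voronoi cells and condensation.** Volumes of random Voronoi cells concentrate in high dimension (Alishahi and Sharifitabar, 2008; Devroye et al., 2017). We adapt the second-moment idea of these works to query laws that may be far from the embedding law. Condensation of softmax weights is the classical transition of the random energy model (Derrida, 1981; Ruelle, 1987). Lucibello and Mézard (2024) analyze it for exponentially many spherical patterns, and Bruno et al. (2026) study the critical scale in fixed dimension. We do not claim this transition as new, and we derive the facts about it that we need.

## 3. From vMF to Calibrated Exploration

### 3.1 Tuned vMF Exploration

Let $n\ge3$, $d\ge4$ and $D=d-3$. Under $\sigma$, the similarity has density $f(x)=c_d(1-x^2)^{D/2}$. Define $m\in(0,1)$ by $\int_m^1f=1/n$. This is the typical inner product between a query and its nearest neighbor. For $x\in[0,1)$, put
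$$k(x)=\frac{Dx}{1-x^2},\qquad v(x)=\frac{1-x^2}{\sqrt{D(1+x^2)}}.$$
Under $\mathrm{vMF}(k(x))$, the similarity has mode $x$ and fluctuations of size $v(x)$. We set
$$\beta_c=k(m),\qquad \theta=\beta/\beta_c,\qquad t=k^{-1}(\beta),\qquad s=t/m.$$

For $\beta<\beta_c$, B-exp selects similarities near $t$. Passing from a query to its nearest neighbor multiplies the similarity by about $m$. We therefore tune vMF-exp with
$$\kappa^\star=k(s).$$

### 3.2 Calibrated Exploration

Tuning corrects the center of the selected similarity, but its variance remains too small. C-exp corrects both. For $\beta<\beta_c$, let
$$b^2=\frac{(1-m^2)(1-s^2)}{D\,v(t)^2},\qquad a=\sqrt{1-b^2}.\tag{1}$$
Here $b^2$ is the share of the target variance supplied by the nearest neighbor step. We have $b\le1$ because $(1-m^2)(1-s^2)\le(1-t)^2$. For $\beta\ge\beta_c$, let $a=1$. C-exp has three steps:

1. Draw $T_0$ with density proportional to $e^{\beta x}f(x)$ on $[-1,m]$.
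2. Set $S=\max\{-1,\ (t+a(T_0-t))/m\}$, which lies in $[-1,1]$.
3. Draw a uniform unit vector $\omega\perp V$, and play the nearest neighbor of $q=SV+\sqrt{1-S^2}\,\omega$.

We write $Q_{\rm C}$ for the law of $q$. Like vMF-exp, C-exp needs one scalar log-concave draw, $O(d)$ further operations, and one query.

## 4. Theoretical Comparison: One-Query Methods vs B-exp

### 4.1 Setting and Assumptions

In Propositions 4.1–4.3, $n\to\infty$ and $d\to\infty$ with no relation between them, and all parameters may vary along the sequence. Embeddings are uniform except in Proposition 4.3. Nearest neighbors are exact.

Lemma A.1 gives $-\frac d2\log(1-m^2)\sim\log n$. In particular, $m\to0$ if and only if $\log n=o(d)$, and then $\beta_c\sim\sqrt{2d\log n}$.

### 4.2 Results

Our main result identifies the temperatures at which one query suffices.

**Proposition 4.1.** *In the setting of Section 4.1:*

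1. *If $\limsup\beta/\beta_c\le1$, then $\mathrm{Err}(Q_{\rm C},\beta)\to0$.*
2. *If $\beta/\beta_c$ has a limit in $(1,\infty)$, then $\liminf\,\inf_Q\mathrm{Err}(Q,\beta)>0$.*
3. *If $\beta/\beta_c\to\infty$, then the greedy query $q=V$ has vanishing error.*

The next result gives the error of vMF-exp itself.

**Proposition 4.2.** *Suppose $\limsup\theta<1$. For any $\kappa\ge0$,*
$$\mathrm{Err}(\mathrm{vMF}(\kappa),\beta)=\mathrm{TV}\big(\mathcal N(\delta,R),\mathcal N(0,1)\big)+o(1),$$
*where*
$$\delta=\frac{m\,k^{-1}(\kappa)-t}{v(t)},\qquad R=1-\frac{s\theta(1-s^2+2s\theta)}{1+s^2}\in[1-\theta,\,1-\theta^2].$$
*The choice $\kappa^\star$ is asymptotically optimal, and its error vanishes if and only if $\beta=o(\beta_c)$. The error of $\kappa=\beta$ vanishes if and only if $(1-m)\beta=o(\sqrt d)$.*

We now drop uniformity. The sampler does not know the embedding density, which need not be continuous and may change with $n$ and $d$.

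**Proposition 4.3.** *Let the embeddings have law $\rho\sigma$, with $K^{-1}\le\rho\le K$ for a constant $K$.*

1. *If $\log n=o(d)$ and $\beta=o(\beta_c)$, then $\mathrm{Err}(\mathrm{vMF}(\kappa^\star),\beta)\to0$, uniformly in $\rho$.*
2. *If $\liminf(\log n)/d>0$, this conclusion fails for $\beta=0$ and $\rho(x)=1+\frac12\operatorname{sign}\langle V,x\rangle$.*

Finally, we return to bounded $\beta$ and to the averaged probabilities of Bendada et al. (2025). Let $\bar m=\mathbb E\max_i\langle V,X_i\rangle$.

**Proposition 4.4.** *Let the embeddings be uniform.*

1. *For every $\beta_0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $d\ge2$, $\beta\le\beta_0$ and $A,V\in\mathcal S^{d-1}$,*
$$\left|\frac{\mathbb E[P_{\rm B}^\beta(1)\mid X_1=A]}{\mathbb E[P_{\mathrm{vMF}(\beta/\bar m)}(1)\mid X_1=A]}-1\right|\le\frac C{\log n}.$$
2. *For fixed $d\ge2$ and fixed $\beta$, $\liminf_{n\to\infty}\inf_Q\mathrm{Err}(Q,\beta)>0$.*

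### 4.3 Discussion

**Link with the original theorem.** For fixed $d$, we have $\bar m\to1$. Changing $\kappa$ by $\varepsilon$ changes the vMF density by a factor of at most $e^{2|\varepsilon|}$. The first part of Proposition 4.4 therefore contains the original theorem. The second part shows that growing dimension is necessary for our total variation guarantees.

**High dimension.** If $\log n=O(d)$, the subcritical guarantee for $\kappa=\beta$ holds only when $\beta=o(\sqrt d)$. In that range B-exp is itself asymptotically uniform, by Lemmas A.2 and A.3. Tuning is thus needed to reproduce a policy that actually depends on the state. For $d=128$ and $n=10^6$, one has $m\approx0.4$ and $\beta_c\approx60$, so $\kappa^\star\ge\beta/m\approx2.5\beta$.

**Limitations and future work.** Propositions 4.1–4.3 are limits without convergence rates. Proposition 4.3 does not cover strongly separated clusters, whose densities are not bounded in this way. We do not analyze approximate retrieval.

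## 5. Conclusion

In growing dimension, one nearest neighbor query reproduces B-exp on the realized action set. Tuned vMF-exp does so for $\beta=o(\beta_c)$, and C-exp does so up to $\beta_c$. Beyond that threshold, no one-query method succeeds until B-exp becomes greedy.

# Appendix

Appendix A describes the law of the selected embedding, and Appendix B passes from that law to the realized policy. Appendices C–F prove Propositions 4.1–4.4.

Appendices A–E use the setting of Section 4.1. It suffices to prove each limit along a further subsequence of any subsequence, so we may assume that bounded parameters converge. A law is *axial* if it is invariant under rotations fixing $V$. The TV distance between two axial laws equals that between their similarity laws.

We use two elementary facts.

- **(F1)** Suppose log-concave functions on $\mathbb R$ or $[0,\infty)$ converge locally uniformly to a positive integrable function. Then they converge in $L^1$, since concavity supplies a common exponential envelope.
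- **(F2)** Suppose $\xi_n\to\xi$ in TV, where $\xi$ has a continuous density on an open interval. Suppose $\phi_n$ converges in $C^1$, on compact subsets of that interval, to a nonconstant affine map $\phi$. Then $\phi_n(\xi_n)\to\phi(\xi)$ in TV, by a change of variables and Scheffé's lemma.

## A. Intermediary Lemmas

Under $\sigma$, $\sqrt D\langle V,X\rangle$ is asymptotically standard normal. Hence $m\sqrt D\to\infty$, and
$$\Lambda:=m\beta_c=\frac{Dm^2}{1-m^2}\to\infty.$$

Put $\Delta=(m-t)/v(t)$. For $\beta<\beta_c$, the definitions give
$$\theta=s\,\frac{1-m^2}{1-t^2}\le s,\qquad \frac{1-s^2}{1-t^2}=1-s\theta,\tag{2}$$
and consequently
$$b^2\le2(1-\theta^2),\qquad \Delta\ge\tfrac12(1-\theta)m\sqrt D,\qquad \beta_cv(t)\ge m\sqrt{D/2}.\tag{3}$$
Also, $v$ is $(3/\sqrt D)$-Lipschitz.

### A.1 The Largest Similarities

Let $y_i=\beta_c(\langle V,X_i\rangle-m)$. For uniform embeddings, these points have intensity $\lambda(y)=nf(m+y/\beta_c)/\beta_c$.

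**Lemma A.1.** *We have $\lambda(y)\le\lambda(0)e^{-y}$, and $\lambda(y)\to e^{-y}$ locally uniformly. Moreover, $-\frac d2\log(1-m^2)\sim\log n$.*

*Proof.* Expanding the square gives
$$\frac{1-(m+y/\beta_c)^2}{1-m^2}=1-\frac{2y}D-\frac{y^2}{D\Lambda}.\tag{4}$$
The ratio $\lambda(y)/\lambda(0)$ is the positive part of (4) raised to the power $D/2$. It is at most $e^{-y}$ and converges to $e^{-y}$ locally uniformly. Since $\int_0^\infty\lambda=1$, dominated convergence yields $\lambda(0)\to1$.

Taking logarithms in this last limit, with $c_d\asymp\sqrt d$, gives
$$\log n=-\tfrac{d-1}2\log(1-m^2)+\log(m\sqrt d)+O(1).$$
The first term is at least $Dm^2/2$ and dominates the others. ∎

Consider any one-query method on uniform embeddings. Let $S=\langle V,q\rangle$ and $M=\max_i\langle q,X_i\rangle$, and let $T$ be the similarity of the selected embedding. By rotation invariance, $M$ is independent of $q$. Given both, the component of the selected embedding orthogonal to $q$ has uniform direction. Thus
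$$T=MS+\sqrt{(1-M^2)(1-S^2)}\,W,\tag{5}$$
where $S,M,W$ are independent and $W$ is a coordinate of a uniform vector on $\mathcal S^{d-2}$.

Set $G_n=\beta_c(M-m)$, $H=\Lambda(1-S)$ and $\zeta=W\sqrt{D(1-M^2)/(1-m^2)}$. Then (5) becomes
$$\beta_c(T-m)=SG_n-H+\sqrt{H(1+S)}\,\zeta.\tag{6}$$
The density of $G_n$ is $\lambda(y)(1-\frac1n\int_y^\infty\lambda)^{n-1}$, so $G_n$ converges in TV to a standard Gumbel variable $G$. Also, $\sqrt DW\to\mathcal N(0,1)$ in TV, and $\zeta-\sqrt DW\to0$ in probability by (4).

### A.2 B-exp up to the Threshold

Let $\nu=g\sigma$ be $\mathrm{vMF}(\beta)$ conditioned on similarity at most $m$. Its similarity law is that of $T_0$. Write $\bar\rho=\int\rho\,d\nu$.

**Lemma A.2.** *Suppose $\limsup\theta\le1$ and the embeddings have law $\rho\sigma$, with $K^{-1}\le\rho\le K$. Then*
$$\mathbb E\sum_i\Big|P_{\rm B}^\beta(i)-\frac{g(X_i)}{n\bar\rho}\Big|\to0.$$

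*Proof.* Let $J=\int_{-\infty}^0e^{\theta y}\lambda(y)\,dy$. The integrand has lower limit at least $1$ everywhere, so $J\to\infty$ by Fatou's lemma. With $w_i=e^{\theta y_i}/J$, we have
$$P_{\rm B}^\beta(i)=\frac{w_i}{\sum_jw_j},\qquad \frac{g(X_i)}n=w_i\mathbf 1_{y_i\le0}.$$

The sum $\sum_{y_i\le0}w_i$ has mean $\bar\rho$ and variance at most $\bar\rho/J$. By Lemma A.1, the number of positive $y_i$ and their largest value are bounded in probability. Hence $\sum_{y_i>0}w_i=O_P(1/J)$.

The sum in the statement therefore tends to zero in probability. It is bounded in $L^2$, so its expectation also tends to zero. ∎

### A.3 Gaussian Limits

**Lemma A.3.** *Let $s\in[0,1)$ be any sequence, let $t=ms$, and define $b$ by (1).*

1. *Under $\mathrm{vMF}(k(s))$, $(S-s)/v(s)\to\mathcal N(0,1)$ in TV.*
2. *Suppose that $S=s+\gamma\xi$ with probability tending to one, where $\xi\to\mathcal N(0,1)$ in TV and $0\le\gamma=o(1-s)$. Suppose $m\gamma/v(t)\to a_\infty<\infty$ and $b\to b_\infty$. Then*
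$$(T-t)/v(t)\to\mathcal N(0,a_\infty^2+b_\infty^2)$$
*weakly, and in TV if the variance is positive. If $b_\infty>0$, the conditional law given fixed values of $\xi$ and $G_n$ converges in TV to $\mathcal N(a_\infty\xi,b_\infty^2)$.*

*Proof.* For part 1, write $S=s+(1-s^2)u$ and $\psi(x)=\log(1+x)-x$. Up to a constant, the log-density of $u$ is
$$\tfrac D2\big[\psi(-(1+s)u)+\psi((1-s)u)\big].$$
At $u=z/\sqrt{D(1+s^2)}$, this concave function tends to $-z^2/2$, locally uniformly in $z$ and uniformly in $s$. Apply (F1).

For part 2, equation (5) gives
$$\frac{T-t}{v(t)}=\frac{m\gamma}{v(t)}\xi+\frac{SG_n}{\beta_cv(t)}+b\sqrt{\frac{1-M^2}{1-m^2}}\sqrt{\frac{1-S^2}{1-s^2}}\,\sqrt DW.$$
View the right side as a function of $(\xi,\sqrt DW,G_n)$, a triple that converges in TV to independent variables. On compact sets, the following hold:

- The middle term and its $\xi$-derivative vanish, by (3).
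- The first square root tends to $1$, by (4).
- The second square root tends to $1$ with vanishing $\xi$-derivative, since $\gamma=o(1-s)$.

The function thus converges to $a_\infty\xi+b_\infty\sqrt DW$, together with its derivatives in the first two variables. Apply (F2) in a variable with nonzero coefficient, holding the others fixed, and then integrate over them. ∎

Since $v(s)\le2(1-s)/\sqrt D$, part 2 always applies to vMF queries, with $\gamma=v(s)$.

## B. Concentration on the Realized Action Set

Let $\pi$ be the law of the selected embedding, averaged over both the query and the catalog.

**Lemma B.1.** *Under the assumptions of Lemma A.2, suppose $Q$ is axial and $\Lambda(1-S^2)\to\infty$ in probability. Then*
$$\mathrm{Err}(Q,\beta)=\mathrm{TV}(\pi,\rho\nu/\bar\rho)+o(1).$$
*For uniform embeddings, this is $\mathrm{TV}(T,T_0)+o(1)$.*

*Proof.* Let $\mu=\rho\sigma$ and $p=d\pi/d\mu$, so that $\mathbb E[P_Q(1)\mid X_1]=p(X_1)/n$. By Lemma A.2 and the triangle inequality, it suffices to prove
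$$n\,\mathbb E\big|P_Q(1)-\mathbb E[P_Q(1)\mid X_1]\big|\to0.\tag{7}$$

Define the cap $\mathcal C(q,x)=\{z:\langle z,q\rangle>\langle x,q\rangle\}$, and let $U(q,x)=n\sigma(\mathcal C(q,x))$. For a *uniform* catalog, the query and the selected embedding have joint law
$$\Pi(dq,dx)=n(1-U/n)^{n-1}Q(dq)\,\sigma(dx).\tag{8}$$
Draw $(q,A)\sim\Pi$. Given $A$, let $q'$ be an independent copy of $q$. Write $\mathcal C=\mathcal C(q,A)$ and $\mathcal C'=\mathcal C(q',A)$.

**Step 1: the two queries are separated.** Let $q^\perp$ be the projection of $q$ onto $\{V,A\}^\perp$. By (5), the Gram determinant of $V,A,q$ is $(1-S^2)(1-M^2)(1-W^2)$. It also equals $(1-T^2)\|q^\perp\|^2$.

The triangle inequality for the distance from $A$ to the line $\mathbb RV$ gives $\sqrt{1-T^2}\le\sqrt{1-M^2}+\sqrt{1-S^2}$. Therefore
$$\|q^\perp\|^2\ge\tfrac14(1-W^2)\min\{1-S^2,\,1-M^2\}.$$
By (4), $\Lambda(1-M^2)=Dm^2(1+o_P(1))$. Hence $\Lambda\|q^\perp\|^2\to\infty$ in probability.

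Given $A$, the directions of $q^\perp$ and $q'^\perp$ are independent and uniform in dimension $d-2$, so their cosine tends to zero. It follows that $\Lambda\|q-q'\|^2\to\infty$ in probability.

**Step 2: their caps barely overlap.** Draw $z$ uniformly in $\mathcal C$. The variable $\beta_c(\langle z,q\rangle-m)$ has conditional density proportional to $\lambda$ on $(G_n,\infty)$, so it is tight. Apply identity (6) to $z$, with $q'$ in place of $V$. With $H'=\Lambda\|q-q'\|^2/2$, it gives
$$\beta_c(\langle z,q'\rangle-m)=O_P(1)-H'+O_P(\sqrt{H'})\to-\infty.$$
In contrast, $\beta_c(\langle A,q'\rangle-m)$ is tight, because $(q',A)\sim\Pi$. Thus $\mathbb P(z\in\mathcal C')\to0$.

For fixed $L$, set $\varepsilon(x)=\mathbb E[\mathbf 1_{U\le L}\,n\sigma(\mathcal C\cap\mathcal C')\mid A=x]$. We obtain
$$\mathbb E\,\varepsilon(A)\le L\,\mathbb P(z\in\mathcal C')\to0.$$

**Step 3: variance.** Return to embeddings with law $\mu$, and define
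$$P^L=\int\mathbf 1\{U(q,X_1)\le L\}\,\mathbf 1\{X_2,\dots,X_n\notin\mathcal C(q,X_1)\}\,Q(dq).$$
Then $P^L\le P_Q(1)$ almost surely. The quantity $n\,\mathbb E[P_Q(1)-P^L]$ is the probability that the cap of $\sigma$-measure $L/n$ around the query is empty. It is at most $e^{-L/K}$.

Suppose two caps have $\mu$-measures $u,u'$ and their intersection has $\mu$-measure $c$. Their emptiness indicators have covariance
$$(1-u-u'+c)^{n-1}-\big((1-u)(1-u')\big)^{n-1}\le nc.$$

Let $p_0$ be the $\sigma$-density of $A$. On $\{U\le L\}$ and for $n\ge2L$, equation (8) gives $Q(dq)\le e^{2L}p_0(x)\,\Pi(dq\mid x)/n$. Integrating the covariance bound over both queries yields
$$\mathrm{Var}(P^L\mid X_1=x)\le Ke^{4L}p_0(x)^2\varepsilon(x)/n^2.$$

Take square roots and integrate against $\mu\le K\sigma$. The left side of (7) is then at most
$$2e^{-L/K}+K^{3/2}e^{2L}\sqrt{\mathbb E\,\varepsilon(A)}.$$
Let $n,d\to\infty$, and then $L\to\infty$. ∎

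## C. The Threshold for One Query (Proof of Proposition 4.1)

For part 1, Lemma B.1 leaves two claims to prove: $\mathrm{TV}(T,T_0)\to0$, and $\Lambda(1-S^2)\to\infty$ in probability. Along subsequences, either $\Delta\to+\infty$ or $\Delta$ is bounded above.

### C.1 Below the Critical Window

Suppose $\Delta\to+\infty$. By the first part of Lemma A.3, conditioning on $T_0\le m$ is negligible, and $\xi=(T_0-t)/v(t)\to\mathcal N(0,1)$ in TV.

Before clipping at $-1$, we have $S=s+\gamma\xi$ with
$$\gamma=av(t)/m=a(1-s)/\Delta=o(1-s).$$
Clipping therefore has vanishing probability. Since $a^2+b^2=1$, the second part of Lemma A.3 gives $\mathrm{TV}(T,T_0)\to0$.

Finally, $\Lambda(1-s)=\Delta\beta_cv(t)\to\infty$ by (3), which proves the second claim.

### C.2 The Critical Window

Suppose $\Delta$ is bounded above. By (3), so is $(1-\theta)m\sqrt D$. Hence $\theta\to1$, and $a\to1$ by (3). Put
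$$\ell_0=\beta_cv(m)=\Big(\frac1\Lambda+\frac2D\Big)^{-1/2},\qquad \ell=\min\Big\{\ell_0,\frac1{(\theta-1)_+}\Big\},$$
with $1/0=\infty$. Then $\ell\to\infty$ and $\ell\le m\sqrt D=o(\Lambda)$. We may assume $(\theta-1)\ell\to c_1\in\mathbb R$ and $\ell/\ell_0\to c_2$, where $c_1=1$ or $c_2=1$.

The variable $Y=\beta_c(m-T_0)\ge0$ has density proportional to $e^{-\theta y}\lambda(-y)$. For $y=O(\ell_0)$, expanding the logarithm of (4) gives
$$\log\frac{\lambda(-y)}{\lambda(0)}=y-\frac{y^2}{2\ell_0^2}+o(1).$$
By (F1), $Y/\ell$ converges in TV to the law on $(0,\infty)$ with density proportional to $e^{-c_1z-c_2^2z^2/2}$.

Before clipping,
$$H=aY+(1-a)\beta_c(m-t).$$
The last term is zero if $\theta\ge1$. Otherwise $\ell=\ell_0$ and $m-t=O(v(t))$. The Lipschitz bound then gives $v(t)\sim v(m)$, so this term is $o(\ell)$.

Thus $H\to\infty$ and $H/\Lambda\to0$ in probability. Clipping is negligible, and $\Lambda(1-S^2)=H(2-H/\Lambda)\to\infty$.

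By (6),
$$\frac{\beta_c(m-T)}\ell=\frac{H-(1-H/\Lambda)G_n-\sqrt{H(2-H/\Lambda)}\,\zeta}\ell.$$
As a function of $Y/\ell$, this converges to the identity in $C^1$ on compact subsets of $(0,\infty)$, uniformly for bounded $(G_n,\zeta)$. That pair is tight and independent of $Y$. By (F2), $\mathrm{TV}(T,T_0)\to0$. This proves part 1.

### C.3 Above the Threshold

Let $\theta\to\theta_\infty\in(1,\infty)$, and put $\alpha=1/\theta_\infty$.

**The limit under B-exp.** By Lemma A.1, the points $y_i$ converge on each half-line $[-L,\infty)$ to a Poisson process with intensity $e^{-y}$. Moreover,
$$\mathbb E\sum_{y_i<-L}e^{\theta y_i}\le\lambda(0)\frac{e^{-(\theta-1)L}}{\theta-1}.$$
The point selected by B-exp thus converges in law to a point $Y_\infty$ of the Poisson process, chosen with probability proportional to $e^{\theta_\infty y}$.

By the classical Gumbel-max construction, this point maximizes $y'=y-\alpha\log u$, where the marks $u$ are independent standard exponentials. The pairs $(y',u)$ form a Poisson process with intensity $e^{-y'}u^{-\alpha}e^{-u}$. Hence
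$$Y_\infty\overset{\rm law}=G+\log\Gamma(1-\alpha)+\alpha\log\Xi,$$
where $\Xi$ has the Gamma law of shape $1-\alpha$ and is independent of $G$.

**No query law has this limit.** Suppose that some query laws have vanishing error along a subsequence. Then $\beta_c(T-m)\to Y_\infty$ in law. By (6),
$$\beta_c(T-m)\le|G_n|+\zeta^2-H/2,$$
so $H$ is tight and $S\to1$. Along a further subsequence, $H\to H_\infty$ in law. Equation (6) then gives
$$Y_\infty\overset{\rm law}=G-H_\infty+\sqrt{2H_\infty}\,Z,$$
where $Z$ is standard normal and $G,H_\infty,Z$ are independent.

The characteristic function $u\mapsto\Gamma(1-iu)$ of $G$ never vanishes, so we can cancel $G$:
$$-H_\infty+\sqrt{2H_\infty}\,Z\overset{\rm law}=\log\Gamma(1-\alpha)+\alpha\log\Xi.$$

The moment generating function of the left side is $\mathbb E\,e^{z(z-1)H_\infty}$. It takes the same value, finite or not, at $z=\theta_\infty$ and $z=1-\theta_\infty$. For the right side, these two values are positive multiples of $\mathbb E\,\Xi<\infty$ and $\mathbb E\,\Xi^{\alpha-1}=\infty$. This contradiction proves part 2.

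**The greedy regime.** The greedy error is $1-\mathbb E\max_iP_{\rm B}^\beta(i)$, which is nonincreasing in $\beta$. For fixed $\theta>1$, it converges to the corresponding quantity for the Poisson process. That quantity tends to zero as $\theta\to\infty$, by dominated convergence. This proves part 3. ∎

## D. Asymptotic Error of vMF Exploration (Proof of Proposition 4.2)

For $\kappa=\kappa^\star$, the variance in Lemma A.3 is the limit of
$$\frac{m^2v(s)^2}{v(t)^2}+b^2=\frac{(1+t^2)(1-s^2)(1+s^2-2t^2)}{(1+s^2)(1-t^2)^2}=(1-s^2\theta^2)\frac{1+t^2}{1+s^2}=R.$$
The last two equalities use (2). The bounds $\theta^2\le1-R\le\theta$ follow from $\theta\le s\le1$.

By (3), $\Delta\to\infty$. As in Appendix C.1, $(T_0-t)/v(t)\to\mathcal N(0,1)$ in TV and $\Lambda(1-s)\to\infty$. Now take any $\kappa$, and write $s'=k^{-1}(\kappa)$ and $t'=ms'$.

Suppose first that $\delta$ is bounded. Then $s'-s=\delta(1-s)/\Delta=o(1-s)$, so $v(s')\sim v(s)$ and $v(t')\sim v(t)$. Lemma A.3, applied at $s'$, shows that the law of $(T-t)/v(t)$ is within $o(1)$ of $\mathcal N(\delta,R)$ in TV. Since $\Lambda(1-s')\to\infty$, Lemma B.1 gives the formula.

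Suppose next that $|\delta|\to\infty$. Lemma A.3 gives $T=t'+O_P(v(t'))$. Both $v(t)$ and $v(t')\le v(t)+3|t-t'|/\sqrt D$ are $o(|t-t'|)$, so $\mathrm{TV}(T,T_0)\to1$. Averaging over catalogs cannot increase TV, so Lemma A.2 gives $\mathrm{Err}\ge\mathrm{TV}(T,T_0)-o(1)$. Both sides of the formula tend to $1$.

At $\delta=0$, the Gaussian distance is the excess mass of $\mathcal N(0,R)$ over $\mathcal N(0,1)$ on a centered interval. Shifting that interval by $\delta$ can only decrease its standard normal mass. Thus $\delta=0$, that is $\kappa=\kappa^\star$, minimizes the distance. This minimum vanishes in the limit exactly when $R\to1$, or equivalently $\theta\to0$.

For $\kappa=\beta$, we have $|\delta|=(1-m)\beta\sqrt{(1+t^2)/D}$. Vanishing error requires $\delta\to0$. This is also sufficient, because $\theta\le2|\delta|/(m\sqrt D)$. ∎

## E. Non-Uniform Embeddings (Proof of Proposition 4.3)

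Let $\tau_y(q,\cdot)$ be the uniform law on $\{x:\langle x,q\rangle=u\}$, where $u=m+y/\beta_c$. Put $r_y(q)=\int\rho\,d\tau_y(q,\cdot)$. Decomposing according to the inner product of the query with its nearest neighbor gives
$$\pi(dx)=\int dy\,\lambda(y)\int Q(dq)\,\tau_y(q,dx)\,\rho(x)\Big(1-\frac1n\int_y^\infty\lambda(y')r_{y'}(q)\,dy'\Big)^{n-1}.\tag{9}$$

### E.1 The Case $\log n=o(d)$

Take any sequence of admissible densities. We have $m,s,t\to0$, so Lemma A.3 applies with $a_\infty=0$ and $b_\infty=1$.

Fix $y$, draw $q\sim Q$ and $x\sim\tau_y(q,\cdot)$, and let $T=\langle V,x\rangle$. By the conditional statement of Lemma A.3, the TV distance between the law of $T$ given $S$ and the law of $T_0$ tends to zero in probability. In particular,
$$\mathrm{TV}(Q\tau_y,\nu)\to0.\tag{10}$$

We claim that
$$\mathbb E|r_y(q)-\bar\rho|\to0.\tag{11}$$
Write $q=SV+\sqrt{1-S^2}\,\omega$ and $x=TV+\sqrt{1-T^2}\,\eta$. Given $(S,T)$, the vector $\omega$ is uniform on $\mathcal S^{d-2}$. Given also $\omega$, the vector $\eta$ is uniform subject to
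$$\langle\eta,\omega\rangle=c:=\frac{u-ST}{\sqrt{(1-S^2)(1-T^2)}}.$$
Here $|c|\le1$, and $c\to0$ in probability.

Averaging over such $\eta$ multiplies spherical harmonics of degree $j$ by $\mathbb E(c+i\sqrt{1-c^2}\,W')^j$, where $W'$ is a coordinate of a uniform vector on $\mathcal S^{d-3}$. This is the Funk-Hecke formula combined with Laplace's integral representation (Atkinson and Han, 2012, Chapter 2). For $j\ge1$, the multiplier has modulus at most $(c^2+1/(d-2))^{1/2}$.

Let $\hat\rho(T)$ be the mean of $\rho$ over vectors of similarity $T$. Apply the multiplier bound in $L^2(\mathcal S^{d-2})$ to $\eta\mapsto\rho(TV+\sqrt{1-T^2}\,\eta)-\hat\rho(T)$, and then average over $(S,T)$. This gives
$$\mathbb E\big|r_y(q)-\mathbb E[\hat\rho(T)\mid S]\big|\le K\,\mathbb E\Big(c^2+\frac1{d-2}\Big)^{1/2}\to0.$$
By the conditional TV convergence, $\mathbb E[\hat\rho(T)\mid S]$ differs by $o_P(1)$ from $\mathbb E\hat\rho(T_0)=\bar\rho$. This proves (11).

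By (11), Lemma A.1 and dominated convergence, the last factor in (9) is $\exp(-\bar\rho e^{-y})+o_P(1)$. By (10), the part of (9) with $|y|\le L$ is therefore within $o(1)$, in variation norm, of
$$\rho\nu\int_{-L}^Le^{-y}\exp(-\bar\rho e^{-y})\,dy.$$
As $L\to\infty$, this tends to the probability measure $\rho\nu/\bar\rho$. Hence $\mathrm{TV}(\pi,\rho\nu/\bar\rho)\to0$. Lemma B.1, whose condition on $Q$ was checked in Appendix D, proves part 1.

### E.2 Necessity of the Dimension Condition

We may assume $m\to m_\infty\in(0,1]$. Since $\kappa^\star=0$, $\sqrt DS$ converges in TV to a standard normal variable $Z$. By (5), for every fixed $y$, the $\tau_y(q,\cdot)$-mass of the positive hemisphere converges to
$$F=\Phi\Big(Zm_\infty/\sqrt{1-m_\infty^2}\Big).$$
Here $\Phi$ is the normal distribution function, and $F=\mathbf 1_{Z>0}$ if $m_\infty=1$. In both cases, $F$ is nonconstant with mean $1/2$.

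Thus $r_y(q)\to\frac12+F$. Integrating (9) as above, vMF-exp selects the positive hemisphere with limiting probability $\mathbb E[3F/(1+2F)]$. By strict concavity, this is less than $3/4$. B-exp at $\beta=0$ selects it with expected probability exactly $3/4$, which proves part 2. ∎

## F. Bounded Inverse Temperature (Proof of Proposition 4.4)

### F.1 A Dimension-Free Ratio Bound

Constants in this subsection depend only on $\beta_0$. Let $\kappa=\beta/\bar m$, $S=\langle V,A\rangle$ and $\varphi(z)=\int e^{z\langle V,x\rangle}\sigma(dx)$. The kernel $n(1-U/n)^{n-1}$ in (8) is symmetric in its two vectors. With $T$ given by (5), this implies
$$n\,\mathbb E[P_{\mathrm{vMF}(\kappa)}(1)\mid X_1=A]=\frac{\mathbb E e^{\kappa T}}{\varphi(\kappa)}=\frac{e^{\beta S}h(S)}{\varphi(\kappa)},\tag{12}$$
where $h(S)=\mathbb E e^{\kappa(T-\mathbb ET)}\ge1$. We show that $h\le1+O(1/\log n)$.

**A lower bound on $\bar m$.** Represent the embeddings as normalized standard Gaussian vectors, and choose the Gaussian vector with the largest first coordinate. For large $n$, that coordinate exceeds $\sqrt{\log n}$ with probability at least $1/2$. Independently, its other coordinates have squared norm at most $2d$ with probability at least $1/2$. Hence
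$$\mathbb EM_+\ge\frac14\sqrt{\frac{\log n}{\log n+2d}}.$$
If $M<0$, then $|M|\le|X_{1,1}|$ and the other $n-1$ first coordinates are negative. So $\mathbb EM_-\le2^{1-n}/\sqrt d$. For large $n$, we get $\bar m^2\ge c\min\{1,(\log n)/d\}$.

We use the Poincaré and logarithmic Sobolev inequalities on $(\mathcal S^{d-1})^n$ (Bakry et al., 2014). They give $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|^2/(d-1)$ and, for $1$-Lipschitz $F$, $\mathbb Ee^{z(F-\mathbb EF)}\le e^{z^2/(2(d-1))}$. Note that $\|\nabla M\|^2=1-M^2$ almost everywhere.

**The case $d>\log n$.** Comparing even moments with those of a Gaussian gives $\mathbb Ee^{zW}\le e^{z^2/(2(d-1))}$. Integrate first over $W$ and then over $M$ in (5). This yields
$$h\le e^{\kappa^2/(2(d-1))}=1+O(1/\log n).$$

**The case $d\le\log n$.** Now $\kappa$ is bounded, so $h\le1+O(\mathrm{Var}\,T)$. By the Poincaré inequality,
$$\mathrm{Var}\,T=S^2\,\mathrm{Var}\,M+(1-S^2)\frac{\mathbb E(1-M^2)}{d-1}\le\frac{\mathbb E(1-M^2)}{d-1}.$$
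A cap of Euclidean radius $x\le2$ has measure at least $\frac12(x/2)^{d-1}$ (Ball, 1997, Lemma 2.3). The nearest neighbor distance $r$ therefore satisfies $\mathbb P(r>x)\le\exp(-\frac n2(x/2)^{d-1})$. Since $1-M^2\le r^2$,
$$\mathrm{Var}\,T\le\frac{4(2/n)^{2/(d-1)}\,\Gamma(1+\frac2{d-1})}{d-1}\le\frac{32\,n^{-2/(d-1)}}{d-1}\le\frac{16}{e\log n}.$$

**Comparison with B-exp.** Expression (12) integrates to $1$ over $A\sim\sigma$. Hence $\varphi(\kappa)=\varphi(\beta)(1+O(1/\log n))$, and (12) equals
$$\frac{e^{\beta S}}{\varphi(\beta)}\big(1+O(1/\log n)\big).$$

Given $X_1=A$, the average $\bar w=\frac1n\sum_ie^{\beta\langle V,X_i\rangle}$ lies in $[e^{-\beta_0},e^{\beta_0}]$. Its mean is $\varphi(\beta)+O(1/n)$ and its variance is $O(1/n)$. A second-order expansion of $1/\bar w$ gives
$$n\,\mathbb E[P_{\rm B}^\beta(1)\mid X_1=A]=\frac{e^{\beta S}}{\varphi(\beta)}\big(1+O(1/n)\big).$$
Taking the ratio proves part 1.

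### F.2 Fixed Dimension

Let $\varepsilon=e^{-2\beta}/2$. Let $B(x)$ be the cap of measure $\varepsilon/n$ centered at $x$, and let $r$ be its geodesic radius. Let $E_i$ be the event that the Voronoi cell of $X_i$ lies in $B(X_i)$. By symmetry, $p_n=\mathbb P(E_i\mid X_i)$ is deterministic.

Cover the boundary of $B(X_i)$ by a bounded number $N$ of caps of radius $r/3$. Each has measure at least $c/n$, where $c$ and $N$ do not depend on $n$. If each contains another embedding, every boundary point is closer to another embedding than to $X_i$. The cell is connected, so $E_i$ then holds. Assigning a separate group of embeddings to each cap gives
$$p_n\ge\Big(1-(1-c/n)^{\lfloor(n-1)/N\rfloor}\Big)^N,$$
which is bounded away from zero.

For every $Q$, Fubini's theorem yields
$$\mathbb E\sum_iP_Q(i)\mathbf 1_{E_i}\le np_n\,\mathbb E\,Q(B(X_1))=\varepsilon p_n.$$
Since $P_{\rm B}^\beta(i)\ge2\varepsilon/n$, the same expectation under B-exp is at least $2\varepsilon p_n$. Therefore $\mathrm{Err}(Q,\beta)\ge\varepsilon p_n$, which proves part 2. ∎
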